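# ON THE CRITICAL MOMENTUM OF MUON: SHARP RANK EXPONENTS FOR CONVERGENCE AND DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed smooth finite sum, Muon can converge for large momentum β and diverge for small momentum. The known thresholds for the two behaviors are far apart. We study the critical gap 1−β for sums of n components over matrices with smaller dimension r, when the relative gradient variance is at most σ². Under i.i.d. sampling with n and σ fixed, the critical gap is Θ(r^{-1/3}), whereas the previous guarantee required 1−β = O(r^{-1}). The proof shows that Muon descends even when its momentum error far exceeds the gradient in nuclear norm. For large rσ², we also determine the critical gap up to universal constants in two settings. It is Θ(1/(rσ²)) under i.i.d. sampling with n ≥ rσ², and Θ(1/(nσ√r)) under arbitrary epochwise permutations. The last result shows that a recent sufficient condition of Huang, Pu and Johansson has optimal order. All divergence examples have strongly convex quadratic components with a common minimizer.

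## 1 Introduction

Muon (Jordan et al., 2024) averages stochastic gradients and steps along the polar factor of the average. Anonymous (2026) showed that the averaging coefficient β alone can decide whether it converges on a given finite sum. Their convergence theorems require 1−β = O(r^{-1/2}) under permutations and 1−β = O(r^{-1}) under i.i.d. sampling. Their divergence theorems require 1−β ≳ (log n)/n, however large r is.

Huang et al. (2026) give a sufficient condition for permutations with a better dependence on n. Their counterexample also requires 1−β ≳ (log n)/n. Neither paper shows whether the rank dependence belongs to the algorithm or to the proof. This leaves the following question.

> *How close to one must a fixed momentum coefficient be for Muon to converge throughout a given class of smooth finite sums?*

We move both sides of the transition. For i.i.d. sampling, we prove convergence beyond the range in which the momentum tracks the gradient. The momentum noise is nearly symmetric, and the rank enters our bound only through its squared skewness.

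For both sampling schemes, we construct quadratics on which Muon diverges at much larger momentum than in the earlier examples. The bounds match in all parameters for permutations, and for i.i.d. sampling with many components. For i.i.d. sampling with few components, they match in the rank. Appendix A discusses related work.

## 2 Preliminaries

### 2.1 Mathematical Notation

Matrices lie in $\mathbb R^{p\times q}$, and $r=\min\{p,q\}$. We use the Frobenius inner product and the norms $\|\cdot\|_{\rm nuc}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.2 Background Settings

Let $f=\frac1n\sum_{i=1}^n f_i$ attain a finite minimum. Fix $\beta\in[0,1)$ and write $\alpha=1-\beta$. From a deterministic $X_0$ and $M_{-1}=0$, Muon computes

$$M_t=\beta M_{t-1}+\alpha\nabla f_{i_t}(X_t),\qquad X_{t+1}=X_t-\eta_t\,\mathrm{Polar}(M_t).$$

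Here $\mathrm{Polar}(U\Sigma V^\top)=UV^\top$ for a compact SVD, and $\mathrm{Polar}(0)=0$.

**Algorithm 1 (epochwise permutations).** Each epoch of $n$ steps uses every index once. The square-root schedule is $\eta_t=\eta_0/\sqrt{\lfloor t/n\rfloor+1}$.

**Algorithm 2 (i.i.d. sampling).** The indices are independent and uniform. The square-root schedule is $\eta_t=\eta_0/\sqrt{t+1}$.

### 2.3 Assumptions on Objective Function

We use the class $\mathcal F^{n;p,q}_{L,D_0,D_1}$ of Anonymous (2026), defined by two assumptions.

**Assumption 2.1 (Component-wise smoothness).** For all $i,X,Y$, $\|\nabla f_i(X)-\nabla f_i(Y)\|_{\rm nuc}\le L\|X-Y\|_{\rm op}$.

**Assumption 2.2 (Affine growth).** For all $X$, $\sum_i\|\nabla f_i(X)\|_F^2\le D_1\|\nabla f(X)\|_F^2+D_0$.

Set

$$\sigma^2=\max\{D_1/n-1,0\},\qquad \sigma_0^2=D_0/n,\qquad S=\sigma\sqrt r .$$

With $e_i(X)=\nabla f_i(X)-\nabla f(X)$, Assumption 2.2 gives

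$$\tau(X):=\Big(\frac1n\sum_i\|e_i(X)\|_F^2\Big)^{1/2}\le\sigma\|\nabla f(X)\|_F+\sigma_0.\tag{1}$$

## 3 Main Results and Discussion

### 3.1 Large-beta convergence results

**Theorem 3.1 (Large-beta convergence of Algorithm 2).** *There is a universal constant $C_0$ with the following property. Let $f\in\mathcal F^{n;p,q}_{L,D_0,D_1}$, and define*

$$\varepsilon_\beta=C_0\sqrt\alpha\,\Big[1+\sqrt r\,\min\big\{1,\ \sqrt{n\alpha},\ n^{3/2}\alpha\big\}\Big].$$

*If $\sigma\varepsilon_\beta<1$, then Algorithm 2 with the square-root schedule satisfies*

$$\min_{t<T}\mathbb E\|\nabla f(X_t)\|_F\le\frac{\sigma_0\varepsilon_\beta}{1-\sigma\varepsilon_\beta}+O\Big(\frac{\log T}{\sqrt T}\Big).$$

*The same statement holds in nuclear norm with $\varepsilon_\beta$ replaced by $2\sqrt{r\alpha}$. The implied constants do not depend on $T$.*

Section 4 gives the idea and Appendix C the proof.

**Remark.**

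1. When $D_0=0$, the choice of norm does not affect convergence. Three sufficient conditions are then
$$\alpha<\frac1{4S^2},\qquad \alpha\le c\min\Big\{\frac1{\sigma^2},\frac1{S\sqrt n}\Big\},\qquad \alpha\le c\min\Big\{\frac1{\sigma^2},\frac1{nS^{2/3}}\Big\}.$$
2. The first condition is what a careful momentum-tracking argument gives. The other two are the new content.

For Algorithm 1 we use Theorem 3.1 of Huang et al. (2026). Under Assumptions 2.1 and 2.2, if $2\alpha nS<1$ and the stepsizes are positive and nonincreasing, then every permutation sequence satisfies

$$\frac{\sum_{t<T}\eta_t\|\nabla f(X_t)\|_{\rm nuc}}{\sum_{t<T}\eta_t}\le\frac{2\alpha n\sqrt r\,\sigma_0}{1-2\alpha nS}+O\Big(\frac{1+\sum_{t<T}\eta_t^2}{\sum_{t<T}\eta_t}\Big).\tag{2}$$

### 3.2 Small-beta divergence results

Call a deterministic stepsize sequence *admissible* if it is positive, nonincreasing and not summable. As in Anonymous (2026), *triple divergence* means that $\|X_t\|_F$, $f(X_t)$ and $\|\nabla f(X_t)\|_F$ all tend to infinity.

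A *quadratic witness* is a member of $\mathcal F^{n;p,q}_{L,0,D_1}$ whose components are strongly convex quadratics minimized at zero. It belongs to the class for every $D_0\ge0$.

**Theorem 3.2 (Small-beta divergence of Algorithm 1).** *There is a universal constant $C_1$ with the following property. Let $n,r\ge8$ and $S\ge C_1$, and put*

$$\beta_-^{\rm perm}=1-\frac{C_1}{nS}.$$

*There is a quadratic witness, and for each $\eta_0$ an initial point, such that Algorithm 1 in the cyclic order $1,\dots,n$ exhibits triple divergence. This holds for every $\beta\in[0,\beta_-^{\rm perm}]$ and every admissible schedule starting at $\eta_0$.*

**Theorem 3.3 (Small-beta divergence of Algorithm 2).** *There are universal constants $C_2,c_2,n_0,S_0$ with the following property. Let $n,r\ge8$ and $S\ge S_0$, and put*

$$\beta_-^{\rm i.i.d.}=1-\frac{C_2}{(S\min\{n,S^2\})^{2/3}}.$$

*Let $I=[0,\beta_-^{\rm i.i.d.}]$ if $n\ge n_0$, and $I=[1-c_2/n,\beta_-^{\rm i.i.d.}]$ otherwise. This interval is nonempty. There is a quadratic witness, and for each $\eta_0$ and $\zeta\in(0,1)$ a deterministic initial point, such that Algorithm 2 exhibits triple divergence on an event of probability at least $1-\zeta$. One event serves for every $\beta\in I$ and every admissible schedule starting at $\eta_0$.*

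Section 5 constructs the witnesses. Appendices D–F contain the proofs.

### 3.3 Discussion of phase transition momentum thresholds

Define the *critical gap* $\alpha_c$ as the supremum of all $a\le1$ such that every $\beta\in(1-a,1)$ gives vanishing best-iterate stationarity on all of $\mathcal F^{n;p,q}_{L,0,D_1}$. We require this for all $X_0$ and $\eta_0$ under the square-root schedule. For Algorithm 1 it must hold on every permutation sequence. For Algorithm 2 it means $\min_{t<T}\mathbb E\|\nabla f(X_t)\|_F\to0$.

**Corollary 3.4 (Critical momentum).** *Let $n,r\ge8$ and $S\ge\max\{C_1,S_0\}$.*

1. *Under permutations, $\dfrac1{2nS}\le\alpha_c^{\rm perm}\le\dfrac{C_1}{nS}$.*
2. *If $n\ge S^2$, then $\dfrac1{4S^2}\le\alpha_c^{\rm i.i.d.}\le\dfrac{C_2}{S^2}$.*
3. *If $n\le S^2$ and $\sigma^4\le rn^3$, then $\dfrac{c}{nS^{2/3}}\le\alpha_c^{\rm i.i.d.}\le\dfrac{C_2}{(nS)^{2/3}}$.*

*In particular, for fixed $n\ge8$ and $D_1>n$, as $r\to\infty$,*

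$$\alpha_c^{\rm perm}=\Theta(r^{-1/2}),\qquad\alpha_c^{\rm i.i.d.}=\Theta(r^{-1/3}).$$

The proof is in Appendix G. For comparison, when $\sigma\ge1$, the sufficient gaps of Anonymous (2026) have order $1/(n^{3/2}S)$ for permutations and $1/(nS^2)$ for i.i.d. sampling. Their divergence range is $\alpha\gtrsim(\log n)/n$, under the conditions $r\ge n$ and $\sigma^2\gtrsim n$.

Those sufficient conditions ask for more momentum under i.i.d. sampling than under permutations when the rank is large. Corollary 3.4 shows that the true worst-case ordering is the reverse.

## 4 I.I.D. Convergence: Proof Idea

Freeze the iterate and write the momentum as $G+E$, where $G$ is the gradient and $E$ is averaged noise. The usual tracking inequality is

$$\langle G,\mathrm{Polar}(G+E)\rangle\ge\|G\|_{\rm nuc}-2\|E\|_{\rm nuc}.$$

Since $\|E\|_{\rm nuc}$ can have order $S\sqrt\alpha\,\|G\|_{\rm nuc}$, this requires $\alpha\lesssim S^{-2}$. We retain the stronger consequence of nuclear–operator duality,

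$$\langle G,\mathrm{Polar}(G+E)\rangle\ge\|G+E\|_{\rm nuc}-\|E\|_{\rm nuc}.\tag{3}$$

If $E$ has a symmetric law, the right side has expectation at least $\|G\|_F-2\mathbb E\|E\|_F$. The rank does not appear (Lemma B.2).

The actual noise has skewness of order at most $\sqrt{n\alpha}$. We expand its law around a Gaussian (Lemma C.2). Convexity of the nuclear norm lets us absorb the first correction by completing a square (Proposition C.3). The remaining loss is quadratic in the skewness and has size $\sqrt r\,(n\alpha)^{3/2}\tau$. This gives the exponent $1/3$.

## 5 Construction of divergence example

**Noise patterns.** A *pattern* is an array $(z_{i,a})_{i\le n,\,a\le k}$ whose rows and columns sum to zero. Put $\nu^2=\frac1{nk}\sum_{i,a}z_{i,a}^2$, and let

$$Y_{t,a}=\alpha\sum_{s\le t}\beta^{t-s}z_{i_s,a}$$

be its moving average. We seek patterns with $Y_{t,a}\le-2g$ for at least a fraction $(1+b)/2$ of the steps, where $g>0$ and $b\in(0,1]$.

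**One descending coordinate, many ascending ones.** A *block* occupies $km+1$ diagonal positions: one leading position and $k$ groups of size $m$. Let $\delta=4/(kmb)$. Define the following objects, supported on the block.

- The matrix $G$ has leading entry $1$, and entry $\delta$ throughout every group.
- The matrix $Z_i$ has leading entry $0$, and entry $\delta z_{i,a}/g$ throughout group $a$.
- The map $\Pi$ projects orthogonally onto the matrices with leading entry $0$ that are constant on groups and whose entries sum to zero.

With $\ell(X)=\langle G,X\rangle$, set

$$f_i(X)=\frac12\ell(X)^2+\ell(X)\langle Z_i,X\rangle+\frac\lambda2\|\Pi X\|_F^2+\frac\mu2\|X\|_F^2,\tag{4}$$

where

$$0<\mu\le\delta/2,\qquad \lambda=\max\Big\{\|G\|_F,\ \max_i\|Z_i\|_F^2,\ \delta^2km\|z\|_\infty/g\Big\}.$$

If there are two disjoint blocks, we sum the first three terms of (4) over the blocks and use one sufficiently small $\mu$.

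The leading coordinate decreases $\ell$ at speed at most one. Each group coordinate drifts upward at speed at least $b/2$, so together they increase $\ell$ at speed at least two.

**Where the rank enters.** The growth assumption holds as soon as

$$\frac{4\nu}{gb\sqrt{km}}\le\sigma.\tag{5}$$

Taking $km$ of order $r$ turns this into $gb/\nu\gtrsim1/S$. In cyclic order we obtain $gb/\nu\asymp n\alpha$. Under i.i.d. sampling with small $n\alpha$, we obtain $gb/\nu\asymp n\alpha^{3/2}$.

## 6 Conclusion and Limitations

The critical gap of Muon has rank exponent $1/2$ under arbitrary permutations and $1/3$ under i.i.d. sampling.

Some cases remain open. The bounds in Corollary 3.4(3) differ by a factor of order $n^{1/3}$, and we do not determine the i.i.d. gap when $\sigma^4>rn^3$. Theorem 3.2 uses the cyclic order, so it does not locate the threshold for random reshuffling.

The earlier results retain some advantages. The witness of Anonymous (2026) is well conditioned and diverges on every permutation path in its smaller range of β. Their i.i.d. guarantee also needs only smoothness of $f$. Our constants are not optimized, and those from Lemma F.3 are very large. That lemma serves only to extend divergence down to $\beta=0$.

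## A Related Work

**Momentum thresholds.** Zhang et al. (2022) established a transition of this kind for Adam. The closest works on Muon are Anonymous (2026) and Huang et al. (2026). The lower bound in Corollary 3.4(1) is due to the latter. Both analyses control the tracking error, following Cutkosky and Mehta (2020).

**Rank and noise.** Hübler et al. (2026) and Zhang and Lin (2026) prove rank-dependent oracle complexity bounds with tuned parameters. For gradient-dependent variance, Zhang and Lin use a batch size proportional to the rank times the relative variance, which is the analogue of $\alpha\lesssim S^{-2}$. Bernstein et al. (2018) exploit noise symmetry for sign methods. Xie (2026) studies the mean polar update under Gaussian noise. Theorem 3.1 assumes neither symmetry nor Gaussian noise.

**Divergence.** Counterexamples based on rare large gradients appear in Reddi et al. (2018) and Karimireddy et al. (2019), and under multiplicative noise in Faw et al. (2023). Do et al. (2026) derive nonconvergence of Muon from a nonzero third moment. Our diagonal reduction and first-exit argument adapt those of Anonymous (2026).

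**Probabilistic tools.** Lemma C.2 combines Lindeberg replacement, Edgeworth corrections for smooth functions (Barbour, 1986), and the contraction method (Rösler, 1991). Lemma F.3 uses a St. Petersburg-type distribution.

## B Auxiliary Results

**Lemma B.1 (Freezing the iterate).** *Fix an integer $m\ge0$. For Algorithm 2 with the square-root schedule, there is a deterministic $K$ such that, for all $t\ge m$,*

$$\Big\|M_t-\nabla f(X_{t-m})-\alpha\sum_{j=0}^t\beta^je_{i_{t-j}}(X_{t-m})\Big\|_{\rm nuc}+\|\nabla f(X_t)-\nabla f(X_{t-m})\|_{\rm nuc}\le K\eta_t .$$

*Proof.* Step $s$ has operator norm at most $\eta_s$, and $\eta_{t-j}\le\sqrt{j+1}\,\eta_t$. Hence

$$\|X_{t-j}-X_{t-m}\|_{\rm op}\le(j+m+1)^{3/2}\eta_t.$$

The case $j=0$ bounds the second term. In $M_t=\alpha\sum_{j\le t}\beta^j\nabla f_{i_{t-j}}(X_{t-j})$, moving every evaluation point to $X_{t-m}$ costs at most $L\alpha\eta_t\sum_j\beta^j(j+m+1)^{3/2}$. The remaining error is

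$$\beta^{t+1}\|\nabla f(X_{t-m})\|_{\rm nuc}\le\beta^{t+1}\big(\|\nabla f(X_0)\|_{\rm nuc}+Lt\eta_0\big)=O(\eta_t).\qquad\square$$

**Lemma B.2 (A rank-free symmetric inequality).** *For all matrices $Z,G$,*

$$\tfrac12\big(\|Z+G\|_{\rm nuc}+\|Z-G\|_{\rm nuc}\big)\ge\|Z\|_{\rm nuc}+\|G\|_F-2\|Z\|_F.$$

*Proof.* Assume $G\ne0$. Put $H=G/\|G\|_F$, $P=\mathrm{Polar}(Z)$, $A=(HH^\top)^{1/2}$ and $B=(H^\top H)^{1/2}$. Let $P'=(I-A)^{1/2}P(I-B)^{1/2}$. Then

$$P'\pm H=\begin{pmatrix}(I-A)^{1/2}&A^{1/2}\end{pmatrix}\begin{pmatrix}P&0\\0&\pm\mathrm{Polar}(H)\end{pmatrix}\begin{pmatrix}(I-B)^{1/2}\\B^{1/2}\end{pmatrix}.$$

Each factor has operator norm at most one. Since $1-\sqrt{1-x}\le x$ on $[0,1]$, we also have $\|P'-P\|_F\le\|A\|_F+\|B\|_F=2$.

Pair $Z\pm G$ with $P'\pm H$ and average. The left side of the lemma is at least $\langle Z,P'\rangle+\langle G,H\rangle$, which is at least the right side. $\square$

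## C I.I.D. Convergence: Proof

### C.1 Gaussian estimates

Fix matrices $e_1,\dots,e_n$ with zero sum, and let $\tau^2=\frac1n\sum_i\|e_i\|_F^2$. For independent uniform indices, define

$$E=\alpha\sum_{j\ge0}\beta^je_{i_j},\qquad \omega=1-\beta^2,\qquad h=\sqrt{n\omega}.$$

Then $s^2:=\mathbb E\|E\|_F^2=\alpha^2\tau^2/\omega\le\alpha\tau^2$. Put $\Lambda=\sqrt r\,s$.

For $x\in\mathbb R^n$ let $Ax=(\alpha/h)\sum_ix_ie_i$. If $b_1,\dots,b_n$ is the standard basis, then $E=A\Xi$, where $\Xi=h\sum_j\beta^jb_{i_j}$.

Let $\mathcal V$ consist of the functions $v=\phi\circ A$, where $\phi$ is smooth, has bounded derivatives of every positive order, and satisfies $\|\nabla\phi\|_F\le\sqrt r$. With $y$ standard Gaussian in $\mathbb R^n$, write

$$H_uv(x)=\mathbb Ev(x+\sqrt u\,y),\qquad \Delta_m=\sum_i\partial_i^m .$$

Suppose $V=(\psi(y_i))_{i\le n}$ with $\mathbb E\psi(y_1)=0$. Then $\mathbb E\|AV\|_F^2=s^2\|\psi\|_2^2$. For $v\in\mathcal V$, any random point $W$ and any square-integrable $R$, Cauchy–Schwarz gives

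$$\big|\mathbb E[R\;V\cdot\nabla v(W)]\big|\le\Lambda\|\psi\|_2\|R\|_2.\tag{6}$$

**Lemma C.1.** *Let $\mathcal D$ be a product of $j\le2$ operators from $\{\Delta_2,\Delta_3\}$. For $v\in\mathcal V$, $m\in\{2,3,4\}$, $u\in[\frac12,1]$ and $\theta\in[0,1]$,*

$$\Big|\sum_i\partial_i^m\mathcal DH_uv(\theta b_i)\Big|\le Cn^{j/2}\Lambda .$$

*Proof.* First let $j=0$, and allow $u\in[\frac14,1]$. A Gaussian change of measure gives

$$\partial_i^mH_uv(\theta b_i)=\mathbb E\big[\psi(y_i)\,\partial_iv(\sqrt u\,y)\big],\qquad\psi(x)=\partial_\theta^{m-1}e^{\theta x/\sqrt u-\theta^2/(2u)}.$$

The exponential has mean one for every $\theta$, so $\psi$ has mean zero. Also $\|\psi\|_2\le C$. Apply (6) with $R=1$.

Next, with Hermite polynomials $\mathrm{He}_l$ and $l\in\{2,3\}$,

$$\Delta_lH_{1/8}v(x)=8^{l/2}\,\mathbb E\Big[v(x+y/\sqrt8)\sum_i\mathrm{He}_l(y_i)\Big].$$

The sum has $L^2$ norm $\sqrt{l!\,n}$, so $\Delta_lH_{1/8}v\in C\sqrt n\,\mathcal V$. Assign variance $1/8$ to each factor of $\mathcal D$. Then apply the first case with the remaining variance $u-j/8$. $\square$

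### C.2 Expanding the law of the momentum noise

**Lemma C.2.** *Let $n\ge2$ and $h\le1$. Put $\kappa=\omega h/(6(1-\beta^3))\le h/6$. For $v\in\mathcal V$,*

$$|\mathbb Ev(\Xi)-H_1v(0)|\le Ch\Lambda,\tag{7}$$

$$|\mathbb Ev(\Xi)-H_1v(0)-\kappa\Delta_3H_1v(0)|\le C\sqrt n\,h^2\Lambda.\tag{8}$$

*Proof.* All implied constants in this proof are universal. Note that $\beta^2\ge\frac12$. Let $(w,\vartheta)$ be either $(v,1)$ or $(\Delta_3v,\sqrt n)$. Because $\sum_ie_i=0$, we have $\sum_i\partial_iw=0$. Taylor's formula with integral remainder and Lemma C.1 give

$$\frac1n\sum_iH_{\beta^2}w(hb_i)=\Big(1+\frac\omega2\Delta_2+\frac{\omega h}6\Delta_3\Big)H_{\beta^2}w(0)+O(\vartheta\omega h^2\Lambda).$$

The heat equation $\partial_uH_u=\frac12\Delta_2H_u$ and the same lemma give

$$H_1w(0)=\Big(1+\frac\omega2\Delta_2\Big)H_{\beta^2}w(0)+O(\vartheta\omega^2\sqrt n\,\Lambda),$$

$$\Delta_3H_1w(0)=\Delta_3H_{\beta^2}w(0)+O(\vartheta\omega\sqrt n\,\Lambda).$$

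Since $\omega\sqrt n\le h^2$, we obtain

$$\frac1n\sum_iH_{\beta^2}w(hb_i)-H_1w(0)=\frac{\omega h}6\Delta_3H_1w(0)+O(\vartheta\omega h^2\Lambda)=O(\vartheta\omega h\Lambda).\tag{9}$$

Let $\mathcal Kv(x)=\frac1n\sum_iv(\beta x+hb_i)$. Define the linear functionals

$$\mathcal E_0v=H_1v(0),\qquad \mathcal E_1v=H_1v(0)+\kappa\Delta_3H_1v(0).$$

By (9), $\mathcal E_0(\mathcal Kv-v)=O(\omega h\Lambda)$. Using $\Delta_3\mathcal K=\beta^3\mathcal K\Delta_3$ and both cases of (9),

$$\mathcal E_1(\mathcal Kv-v)=\Big[\frac{\omega h}6-\kappa(1-\beta^3)\Big]\Delta_3H_1v(0)+O(\sqrt n\,\omega h^2\Lambda).$$

The bracket vanishes by the choice of $\kappa$.

Finally, $\mathcal K^jv\in\beta^j\mathcal V$, and both $\mathcal E_0\mathcal K^jv$ and $\mathcal E_1\mathcal K^jv$ tend to $\mathbb Ev(\Xi)$. Apply the two one-step bounds to $\mathcal K^jv$ and telescope. Since $\omega\sum_j\beta^j\le2$, this proves (7) and (8). $\square$

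### C.3 Absorbing the skewness correction

**Proposition C.3.** *For every matrix $G$,*

$$\mathbb E\|G+E\|_{\rm nuc}-\mathbb E\|E\|_{\rm nuc}\ge\|G\|_{\rm nuc}-\Lambda,\tag{10}$$

$$\mathbb E\|G+E\|_{\rm nuc}-\mathbb E\|E\|_{\rm nuc}\ge\tfrac12\|G\|_F-2s-C\Lambda\min\{1,h,\sqrt n\,h^2\}.\tag{11}$$

*Proof.* Jensen's inequality gives (10). This implies (11) when $h>1$, and when $n=1$, since then $E=0$. Assume $n\ge2$ and $h\le1$.

Let $F$ be the nuclear norm convolved with an even, smooth probability density of small support. Then $F$ is even and convex, and $v_\lambda(x)=F(\lambda G+Ax)$ belongs to $\mathcal V$. Below, $o(1)$ tends to zero as the support shrinks.

Put $V=(y_i^2-1)_{i\le n}$, and define

$$\Psi(\lambda)=\mathbb Ev_\lambda(\Xi),\qquad \Phi(\lambda)=\mathbb Ev_\lambda(y),\qquad Q(\lambda)=\kappa\Delta_3H_1v_\lambda(0)=\kappa\,\mathbb E[V\cdot\nabla v_\lambda(y)].$$

The symmetry $y\mapsto-y$ gives $\Phi'(0)=Q(0)=0$. Together with Lemma B.2, it also gives

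$$\Phi(\lambda)-\Phi(0)\ge\lambda\|G\|_F-2s-o(1)\qquad(\lambda\ge0).\tag{12}$$

Combining (7) and (12) proves (11) with the term $h$.

For the last term, Gaussian integration by parts and (6) yield

$$\mathbb E[V^\top\nabla^2v_\lambda(y)V]=\mathbb E\Big[\Big(\sum_i\mathrm{He}_3(y_i)\Big)V\cdot\nabla v_\lambda(y)\Big]-\mathbb E\sum_i2y_i(y_i^2-1)\partial_iv_\lambda(y)\le C\sqrt n\,\Lambda.$$

Now $Q'(\lambda)=\kappa\,\mathbb E\,\nabla^2F(\lambda G+Ay)[G,AV]$. Since $\nabla^2F$ is positive semidefinite, Cauchy–Schwarz gives

$$|Q'(\lambda)|^2\le B\,\Phi''(\lambda),\qquad B=C\sqrt n\,h^2\Lambda.$$

Set

$$J=2\int_0^1(\Phi(\lambda)-\Phi(0))\,d\lambda=\int_0^1(1-\lambda)^2\Phi''(\lambda)\,d\lambda.$$

By (12), $J\ge\|G\|_F-4s-o(1)$. By the arithmetic–geometric mean inequality,

$$2\int_0^1Q\,d\lambda=2\int_0^1(1-\lambda)Q'\,d\lambda\ge-\int_0^1\Big[\tfrac12(1-\lambda)^2\Phi''+2B\Big]d\lambda=-\frac J2-2B.$$

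Convexity of $\Psi$ and (8) therefore give

$$\Psi(1)-\Psi(0)\ge2\int_0^1(\Psi(\lambda)-\Psi(0))\,d\lambda\ge\frac J2-C\sqrt n\,h^2\Lambda.$$

Let the support of the density shrink to zero. $\square$

### C.4 Completing the proof

*Proof of Theorem 3.1.* Fix $m$ with $4\beta^{m+1}\sqrt{rn}\le\sqrt\alpha$. For $t\ge m$, evaluate $G=\nabla f$, $e_i$ and $\tau$ at $X_{t-m}$.

The indices $i_t,\dots,i_{t-m}$ are independent of $X_{t-m}$. Extend this list by fresh independent indices and use it to form $E$. Conditionally on $X_{t-m}$, this matrix has the law studied above. Since $\|e_i\|_{\rm nuc}\le\sqrt{rn}\,\tau$, Lemma B.1 gives

$$\|M_t-G-E\|_{\rm nuc}\le K\eta_t+\tfrac12\sqrt\alpha\,\tau.$$

Apply (3) to the actual gradient and momentum:

$$\langle\nabla f(X_t),\mathrm{Polar}(M_t)\rangle\ge\|G+E\|_{\rm nuc}-\|E\|_{\rm nuc}-\sqrt\alpha\,\tau-3K\eta_t.\tag{13}$$

Recall that $h^2\le2n\alpha$ and $s\le\sqrt\alpha\,\tau$. For $C_0$ large enough, (11) bounds the conditional expectation of the right side below by $\frac12(\|G\|_F-\varepsilon_\beta\tau)-3K\eta_t$.

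Smoothness gives $f(X_{t+1})\le f(X_t)-\eta_t\langle\nabla f(X_t),\mathrm{Polar}(M_t)\rangle+L\eta_t^2/2$. Using (1) and Lemma B.1, we obtain

$$\frac{\eta_t}2\Big[(1-\sigma\varepsilon_\beta)\,\mathbb E\|\nabla f(X_t)\|_F-\sigma_0\varepsilon_\beta\Big]\le\mathbb Ef(X_t)-\mathbb Ef(X_{t+1})+O(\eta_t^2).$$

Sum over $m\le t<T$. The objective is bounded below, $\sum\eta_t=\Theta(\sqrt T)$ and $\sum\eta_t^2=O(\log T)$. This proves the Frobenius bound.

For the nuclear bound, use (10) in (13). The conditional expectation is then at least $\|G\|_{\rm nuc}-2\sqrt{r\alpha}\,\tau-3K\eta_t$, and the same summation applies. $\square$

## D Quadratic Divergence Witness: Properties

**Lemma D.1 (Class membership).** *If every block satisfies (5), a positive multiple of (4) is a quadratic witness.*

*Proof.* We have $\sum_iZ_i=0$, $\Pi Z_i=Z_i$ and $\Pi G=0$. A block's contribution to $f_i$ equals

$$\tfrac12\langle G+Z_i,X\rangle^2+\tfrac12\big(\lambda\|\Pi X\|_F^2-\langle Z_i,X\rangle^2\big)\ge0.$$

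Thus $f_i$ is a strongly convex quadratic minimized at zero.

A block contributes $\ell G+\lambda\Pi X$ to $\nabla f$. This has nonnegative inner product with $\mu X$, so

$$\|\nabla f\|_F^2\ge\sum_{\rm blocks}\big(\ell^2+\lambda^2\|\Pi X\|_F^2\big).\tag{14}$$

The block contributes $\ell Z_i+\langle Z_i,X\rangle G$ to $\nabla f_i-\nabla f$. The two terms are orthogonal, so the squared norm is at most $\|Z_i\|_F^2(\ell^2+\lambda^2\|\Pi X\|_F^2)$. By (5),

$$\frac1n\sum_i\|Z_i\|_F^2=\frac{16\nu^2}{g^2b^2km}\le\sigma^2.$$

This proves Assumption 2.2 with $D_0=0$. Multiplying all components by a small positive constant gives Assumption 2.1 and leaves the Muon iterates unchanged. $\square$

Fix an index sequence and a compact set $I\subset[0,1)$. Call a pattern *$(g,b)$-biased on $I$* if there is a finite family of sequences $\chi_t\in\{-1,1\}$ with two properties.

- Each sequence has a Cesàro limit $\bar\chi\ge b$.
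- For each $\beta\in I$ and each group $a$, some member satisfies $\chi_t=1\Rightarrow Y_{t,a}\le-2g$ for all $t$.

**Lemma D.2 (Escape).** *Suppose a block's pattern is $(g,b)$-biased on $I$. Put $\gamma=\delta/(4(\lambda+\mu))$. Start from a diagonal matrix whose leading entry in this block is $0$ and whose group entries equal $(b/2+\gamma)R$. For all sufficiently large $R$, all $\beta\in I$ and all admissible schedules starting at $\eta_0$,*

$$\ell(X_t)\ge\rho_t:=R+\Gamma_t\quad(t\ge0),\qquad\text{where }\Gamma_t=\sum_{s<t}\eta_s.$$

*In particular, triple divergence occurs.*

*Proof.* The iterates and momenta remain diagonal, so the polar map acts by entrywise signs. The block evolves independently of the other entries. All entries of group $a$ retain a common value $y_{t,a}$. Writing $\bar y$ for the average over groups, the corresponding entry of $\nabla f_i(X)$ is

$$\delta\ell(X)(1+z_{i,a}/g)+\delta\langle Z_i,X\rangle+\lambda(y_a-\bar y)+\mu y_a.\tag{15}$$

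Put $u_{t,a}=y_{t,a}-b\rho_t/2$. If all $u_{t,a}\ge0$, then $\ell(X_t)\ge-\Gamma_t+2\rho_t\ge\rho_t$. We show that no $u_{t,a}$ becomes negative.

*Steps near the boundary.* Suppose all $u_{t,a'}\ge0$, $u_{t,a}\le\gamma\rho_t$ and $Y_{t,a}\le-2g$. The rows of the pattern sum to zero, so

$$\delta\langle Z_i,X_t\rangle=\frac{\delta^2m}g\sum_{a'}z_{i,a'}u_{t,a'}\le\lambda\bar u_t .$$

The last three terms of (15) therefore sum to at most $(\lambda+\mu)\gamma\rho_t+\mu b\rho_t/2\le\delta\rho_t/2$.

Moving all evaluation points in the momentum to $X_t$ changes each entry by at most $L'\eta_0/\alpha$, where $L'$ is the smoothness constant of (4). This is bounded by a constant $K$ on $I$. The momentum entry in group $a$ is thus at most

$$\delta\ell(X_t)(1+Y_{t,a}/g)+\delta\rho_t/2+K\le-\delta\rho_t/2+K.$$

For $R>2K/\delta$ it is negative, and $y_{t+1,a}=y_{t,a}+\eta_t$.

*Weighted counting.* Let $\gamma'=\min\{\gamma,b\}/2$. There is a $K'$ such that every member of the finite family satisfies $|\sum_{s<t}(\chi_s-\bar\chi)|\le\gamma't+K'$ for all $t$. Summation by parts against nonincreasing stepsizes gives

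$$\Big|\sum_{s<t}\eta_s(\chi_s-\bar\chi)\Big|\le\gamma'\Gamma_t+K'\eta_0.$$

*No first exit.* Suppose $t_2$ is the first time that some $u_{t_2,a}<0$. Let $t_1<t_2$ be the last time with $u_{t_1,a}\ge\gamma\rho_{t_1}$; time zero has this property. Take the sequence $\chi$ associated with $(\beta,a)$.

For $t_1<t<t_2$, the increment of $y_{t,a}$ is at least $\eta_t\chi_t$. At $t_1$ it falls short of this by at most $2\eta_0$. Hence

$$\begin{aligned}u_{t_2,a}&\ge\gamma\rho_{t_1}+\tfrac b2(\Gamma_{t_2}-\Gamma_{t_1})-\gamma'(\Gamma_{t_1}+\Gamma_{t_2})-2(K'+1)\eta_0\\&\ge\gamma R-2(K'+1)\eta_0.\end{aligned}$$

This is positive for large $R$, a contradiction.

Triple divergence follows from $f\ge\ell^2/2$, from $\|X\|_F\ge\ell/\|G\|_F$, and from (14). $\square$

## E Permutation Divergence: Proof

*Proof of Theorem 3.2.* Let $\alpha_-=C_1/(nS)\le1/n$. Use one block with $k=7$ and $m=\lfloor(r-1)/7\rfloor$, so that $km\ge r/2$.

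Put $l=\lfloor n/7\rfloor$. Split $1,\dots,n$ into seven consecutive segments with lengths $n_j\in\{l,l+1\}$. Index segments and groups modulo seven. For $i$ in segment $j$, set

$$z_{i,a}=\frac l{n_j}\,d_{j-a},\qquad(d_0,\dots,d_6)=(79,-74,-1,-1,-1,-1,-1).$$

This is a pattern with $\nu\le79$. Let $Y^\circ$ be the periodic solution of the moving-average recursion in cyclic order. Then $|Y_{t,a}-Y^\circ_{t,a}|\le79\beta^{t+1}$.

Consider a time $t$ at the end of segment $a+1$. Let $\omega_j$ be the average of $\beta^{\rm lag}$ over the $j$th most recent segment. Then

$$Y^\circ_{t,a}=\frac{\alpha l}{1-\beta^n}\Big[-74(\omega_1-\omega_2)+\sum_{j=3}^7(\omega_2-\omega_j)\Big].$$

Write $\vartheta=\beta^l$. For $U$ uniform on $[0,1)$, uniform lags in the two most recent segments can be coupled as $\lfloor Un_{a+1}\rfloor$ and $n_{a+1}+\lfloor Un_a\rfloor$. They differ by at least $l$, so $\omega_2\le\vartheta\omega_1$.

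Lags in the six older segments differ by at most $12l$. Thus $\omega_j\ge\vartheta^{12}\omega_2$ and $\omega_2-\omega_j\le12(1-\vartheta)\omega_1$. The bracket is therefore at most $-14(1-\vartheta)\omega_1$. Moreover,

$$\alpha l\omega_1\ge\frac{1-\vartheta}2,\qquad 1-\beta^n\le14(1-\vartheta).$$

It follows that $Y^\circ_{t,a}\le-(1-\vartheta)/2$. Every input in the next five segments is at most $-1/2$, so the bound persists throughout them.

For $\alpha\ge\alpha_-$, we have $1-\vartheta\ge1-e^{-l\alpha_-}\ge n\alpha_-/28$. With $g=n\alpha_-/168$, this gives $Y^\circ_{t,a}\le-3g$ on those five segments. They occupy at least $5/9$ of each epoch.

Set $\chi_t=1$ on those segments once $79(1-\alpha_-)^{t+1}\le g$, and $\chi_t=-1$ otherwise. The pattern is then $(g,1/9)$-biased on $[0,1-\alpha_-]$. Condition (5) holds with $C_1=10^6$. Lemmas D.1 and D.2 complete the proof. $\square$

## F I.I.D. Divergence: Proof

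### F.1 Reduction to a scalar probability

**Lemma F.1.** *Let $I\subset[0,1)$ be compact. Suppose that, for all $\beta\in I$ and all groups $a$,*

$$\mathbb P\Big(\alpha\sum_{j\ge0}\beta^jz_{i_j,a}\le-4g\Big)\ge\frac{1+b}2.\tag{16}$$

*Then the pattern is almost surely $(g,b)$-biased on $I$.*

*Proof.* The weight sequences $(\alpha\beta^j)_j$ with $\beta\in I$ form a compact subset of $\ell^1$. Cover it by finitely many balls of radius $g/\|z\|_\infty$ that meet it and have finitely supported centers $w$.

For each center and group, set $\chi_t=1$ exactly when $t\ge\max\operatorname{supp}w$ and $\sum_jw_jz_{i_{t-j},a}\le-3g$. For weights in that ball, this implies $Y_{t,a}\le-2g$. By (16), $\mathbb E\chi_t\ge b$ for large $t$. The strong law for stationary, finitely dependent sequences gives the Cesàro limits. $\square$

Both patterns below have $k=3$. Their rows are multiples of the three cyclic shifts of $(2,-1,-1)$, so all three columns have the same law. Let $\xi_0,\xi_1,\dots$ be independent with that law.

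### F.2 A pattern near the threshold

Let $\theta\in(0,1/3]$ be a multiple of $1/n$. Use each shift in $\theta n$ rows, and set the other rows to zero. Then $\xi_j$ takes the values $2,-1,0$ with probabilities $\theta,2\theta,1-3\theta$, and $\nu^2=6\theta$.

**Lemma F.2.** *There is a universal $c_2\in(0,1]$ such that, for $\alpha\le c_2\theta$,*

$$\mathbb P\Big(\sum_j\beta^j\xi_j\le-\frac1{18}\Big)\ge\frac12+\frac1{125}\sqrt{\alpha/\theta}.$$

*Proof.* The sum has variance $V^2=6\theta/(1-\beta^2)\in[3\theta/\alpha,6\theta/\alpha]$. Its skewness is

$$\kappa=\frac{1-\beta^2}{(1-\beta^3)V}\in\Big[\frac2{3V},\frac1V\Big].$$

Let $F$ and $\varphi$ be the distribution function and characteristic function of the sum divided by $V$. With $\Phi$ the standard normal distribution function, put $F_1(x)=\Phi(x)+\kappa(1-x^2)\Phi'(x)/6$. Its Fourier–Stieltjes transform is $\varphi_1(t)=e^{-t^2/2}(1-\mathrm i\kappa t^3/6)$.

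For a small universal $u_0$ and $|u|\le u_0$,

$$\log\mathbb Ee^{\mathrm iu\xi_0}=-3\theta u^2-\mathrm i\theta u^3+O(\theta u^4),\qquad|\mathbb Ee^{\mathrm iu\xi_0}|\le e^{-2\theta u^2}.$$

For $|t|\le u_0V$, summing the logarithms gives $|\varphi(t)-\varphi_1(t)|\le CV^{-2}(t^4+t^6)e^{-t^2/4}$.

For $|t|>u_0V$, retain only the factors of $\varphi$ with $\beta^j|t|/V\le u_0$. The first retained argument exceeds $\beta u_0\ge u_0/2$, so $|\varphi(t)|\le e^{-cV^2}$.

Esseen's smoothing inequality (Feller, 1971, §XVI.3) states that, for every $T>0$,

$$\|F-F_1\|_\infty\le\frac1\pi\int_{-T}^T\frac{|\varphi(t)-\varphi_1(t)|}{|t|}\,dt+\frac{24\|F_1'\|_\infty}{\pi T}.$$

With $T=V^2$, the right side is at most $C/V^2$. Hence

$$F\Big(-\frac1{18V}\Big)\ge\frac12+\frac1{\sqrt{2\pi}}\Big(\frac1{9V}-\frac1{18V}\Big)-\frac C{V^2}\ge\frac12+\frac1{50V}$$

when $c_2$ is small enough. Finally use $V^2\le6\theta/\alpha$. $\square$

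### F.3 A pattern for the remaining momentum values

Let $U=2^J\ge2$ and $l=\lfloor n/(3U)\rfloor$. For $0\le j<J$, use $2^j$ times each shift in $l2^{J-1-j}$ rows. Set the other rows to zero. With $\theta=lU/n\le1/3$, the nonzero values have probabilities

$$\mathbb P(\xi_0=-1)=\theta,\qquad\mathbb P(\xi_0=U)=\theta/U,$$

$$\mathbb P(\xi_0=2^j)=\mathbb P(\xi_0=-2^j)=\theta2^{-j}\quad(1\le j<J).$$

In particular, $\nu^2\le U$ and, for $x>0$,

$$\mathbb P(|\xi_0|>x)\le2/x,\qquad\mathbb E[\xi_0^2;\,|\xi_0|\le x]\le2x.\tag{17}$$

**Lemma F.3.** *There are universal $g,b,c_3>0$ such that this pattern satisfies (16) whenever $U\le c_3n$ and $\alpha U\ge1/c_3$.*

*Proof.* For small $c_3$, we have $\theta\ge1/4$ and $\mathbb P(\xi_0\in\{0,U\})\le5c_3$. Let $w_j=\alpha\beta^j$, and write

$$\sum_jw_j\xi_j=W-Q+T,\qquad Q=\sum_jw_j\mathbf 1\{\xi_j=-1\},\qquad T=U\sum_jw_j\mathbf 1\{\xi_j=U\}.$$

Conditionally on $Q$, the variable $W$ is symmetric. Therefore

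$$\mathbb P(W-Q+T\le-4g)\ge\tfrac12+\tfrac12\mathbb P(|W|\le Q-5g)-\tfrac12\mathbb P(|W|+Q<5g)-\mathbb P(T>g).\tag{18}$$

We choose $b$, then $g\le1/40$, and then $c_3$.

*The positive term.* Let $x_0=2^{-11}$. Define $\mathcal A_j=\{\xi_j=-1\}$ if $w_j>x_0$, and $\mathcal A_j=\{w_j|\xi_j|\le x_0\}$ otherwise. By (17),

$$\mathbb P(\mathcal A_j)\ge\max\{1/4,\,1-2w_j/x_0\}\ge e^{-4w_j/x_0}.$$

Conditioning on $\bigcap_j\mathcal A_j$ preserves independence of the $\xi_j$ and symmetry of $W$. Each of $\pm W-Q$ then has mean at most $-1/4$ and, by (17), variance at most $8x_0$. Chebyshev's inequality gives

$$\mathbb P(|W|\le Q-1/8)\ge\tfrac12e^{-4/x_0}=:4b.$$

*The small-ball term.* Put $\beta_0=b/10$, and suppose first that $\beta\le\beta_0$. Let $W'$ be the part of $W$ with $j\ge1$. Truncating at $w_j|\xi_j|\le1$ and using (17) gives $\mathbb P(|W'|>1/2)\le10\beta$. Unless $\xi_0\in\{0,U\}$, we have $|W|+Q\ge\alpha-|W'|$. Thus, for $c_3\le b/5$,

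$$\mathbb P(|W|+Q<5g)\le10\beta_0+5c_3\le2b.$$

For $\beta>\beta_0$, the exponential Markov inequality gives

$$\mathbb P(Q<x)\le\exp\Big(1-\frac18\sum_j\min\{1,w_j/x\}\Big).$$

For every integer $K$, the sum is at least $\min\{K,\beta_0^K/x\}$, as one sees by separating the cases $w_K\ge x$ and $w_K<x$. Hence $\mathbb P(Q<5g)\le2b$ for a small universal $g$.

*The largest jumps.* We have

$$\mathbb E\min\{T,1\}\le\sum_jU^{-1}\sqrt{Uw_j}\le\frac2{\sqrt{\alpha U}}\le2\sqrt{c_3}.$$

So $\mathbb P(T>g)\le b/2$ for small $c_3$. The right side of (18) is now at least $(1+b)/2$. $\square$

### F.4 Completion of the theorem

*Proof of Theorem 3.3.* Put $n_*=\min\{n,S^2\}$ and $\alpha_-=C_2(Sn_*)^{-2/3}$. We take $S_0^2\ge n_0$. Let $m=\lfloor(r-2)/6\rfloor$. Two blocks with $k=3$ fit on the diagonal, and $km\ge r/5$. Thus (5) follows from

$$9\nu/(gb)\le S.\tag{19}$$

Suppose first that $n\ge n_0$, so that $n_*\ge n_0$.

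In the first block use Section F.3, with $U$ a power of two in $(c_4n_*/2,c_4n_*]$. Since $\nu^2\le c_4S^2$, a small universal $c_4\le c_3$ ensures (19). This block satisfies (16) for all $\alpha\ge C_3/n_*$, where $C_3=2/(c_3c_4)$.

In the second block use Section F.2, with

$$\theta=\frac1n\Big\lceil\frac{C_3n}{c_2n_*}\Big\rceil.$$

A large universal $n_0$ ensures $U\ge2$ and $\theta\le1/3$. By Lemma F.2, this block satisfies (16) for $\alpha\in[\alpha_-,c_2\theta]$, with

$$g=\alpha_-/72,\qquad b=\sqrt{\alpha_-/\theta}\,/\,63.$$

Omit the block if this interval is empty. Otherwise $9\nu/(gb)\le C\theta\alpha_-^{-3/2}$. Since $\theta n_*\le C$, a large universal $C_2$ ensures (19). Because $c_2\theta\ge C_3/n_*$, the blocks together cover all $\alpha\in[\alpha_-,1]$.

If $n<n_0$, then $n_*=n$. Use only the second block, with $\theta=1/n$. It covers $\alpha\in[\alpha_-,c_2/n]$. A large universal $S_0$ makes $I$ nonempty in both cases.

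Lemma D.1 shows that the objective is a quadratic witness. By Lemmas F.1 and D.2, there is an almost surely finite $R_0$ such that, for every $R\ge R_0$ and every $\beta\in I$, at least one block escapes. For the fixed witness, $R_0$ depends only on the index sequence and $\eta_0$. Choose a deterministic $R$ with $\mathbb P(R_0\le R)\ge1-\zeta$. $\square$

## G Critical Momentum Thresholds: Proof

*Proof of Corollary 3.4.* Both square-root schedules are admissible. On the divergent paths, Lemma D.2 and (14) bound the gradient norm below by a positive deterministic constant at every time. Best-iterate stationarity therefore fails at $\beta_-^{\rm perm}$ and, in expectation, at $\beta_-^{\rm i.i.d.}$. This gives the three upper bounds.

The lower bound in part 1 follows from (2). The lower bound in part 2 follows from the nuclear-norm statement of Theorem 3.1.

For part 3, let $\alpha\le c/(nS^{2/3})$. The assumption $\sigma^4\le rn^3$ gives $\sigma^2\alpha\le c$. Hence

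$$\sigma\varepsilon_\beta\le C_0\big(\sigma\sqrt\alpha+S(n\alpha)^{3/2}\big)\le C_0(c^{1/2}+c^{3/2})<1$$

for a small universal $c$, and Theorem 3.1 applies.

For fixed $n\ge8$ and $D_1>n$, the hypotheses of parts 1 and 3 hold for all large $r$. This gives the two rank exponents. $\square$
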